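# Minimax Training Distributions for Bayesian Learning: A Kiefer–Wolfowitz Theorem for Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner can often choose where to collect training inputs without knowing where it will be tested. For regular models, the Kiefer–Wolfowitz theorem solves this problem. It rests on the inverse Fisher information, so it does not apply to singular models such as neural networks. This paper proves the corresponding theorem for Bayesian estimation in analytic singular models. The training distribution that maximizes the average stochastic complexity has generalization error at most $\lambda/n+o(1/n)$ under *every* covariate shift, where $\lambda$ is the learning coefficient. No training distribution that identifies the model does better. The role of the log-determinant is taken by the constant term of the stochastic complexity. This term need not be concave, yet its stationary points are exactly the minimax distributions. We also give a two-stage procedure that attains the minimax error without knowing the true parameter or its singularity.

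## 1. Introduction

A predictor is seldom used on exactly the population from which its training inputs came. When the input distribution changes and the conditional distribution of the output does not, one speaks of *covariate shift* (Shimodaira, 2000). In laboratory experiments, active learning and the mixing of data sources, the training distribution is ours to choose, while the test distribution is not yet known. We then want to know how to choose it, and how much error remains in the worst case.

For a regular model with $d$ parameters, Kiefer and Wolfowitz (1960) give the answer. One should maximize the determinant of the Fisher information. The error is then asymptotically at most $d/(2n)$ at every input, which is also the error without any shift. Neural networks, reduced rank regression and mixtures are *singular*: the determinant can vanish for every training distribution. Without shift, their Bayesian error is $\lambda/n$, where $\lambda$ can be far below $d/2$ (Watanabe, 2001; 2009).

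Yamazaki, Kawanabe, Watanabe, Sugiyama and Müller (2007) asked what becomes of this error under a change of distribution. They found that it depends on lower order terms of the stochastic complexity, which are hard to compute. Their general result was therefore a bound, in which the error is multiplied by the largest ratio of test density to training density. For the worst test distribution this factor is usually infinite.

This paper shows that a suitable training distribution reduces the factor to one. The advantage of singular models can thus be kept against all covariate shifts at once. The lower order terms need not be computed in closed form, because the cost of a shift is the derivative of the stochastic complexity with respect to the training distribution. The main difficulty is that the maximizing distribution depends on $n$ and may degenerate, so that the existing asymptotic theory does not apply to it.

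The optimal distribution depends on the true parameter through its singularity, and a small estimation error changes the type of the singularity. We show that simulating the learner at a much smaller sample size overcomes this.

## 2. Bayesian estimation and classical design

This section fixes the error criterion and recalls the known results.

### 2.1. Bayesian inference

A *design* is a probability measure on the input space $\mathcal X$. Let $(X_i,Y_i)$, $i\le n$, be independent samples from $r(y|x)q_0(dx)$. A learning machine $p(y|x,w)$ and a prior $\varphi(w)$ give the predictive distribution $p(y|x,X^n,Y^n)$, the posterior mean of $p(y|x,w)$. Its generalization error under the test distribution $q_1$ is

$$G(n;q_0,q_1)=E\int \ell(x)\,q_1(dx),\qquad \ell(x)=\int r(y|x)\log\frac{r(y|x)}{p(y|x,X^n,Y^n)}\,dy .$$

The average stochastic complexity is

$$F(n;q_0)=-E\log\int\prod_{i=1}^n\frac{p(Y_i|X_i,w)}{r(Y_i|X_i)}\,\varphi(w)\,dw .$$

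The two are related by $G(n;q,q)=F(n+1;q)-F(n;q)$.

### 2.2. Known asymptotics

For a fixed design and an analytic model containing the truth, Watanabe (2001; 2009) proved

$$F(n;q)=\lambda\log n-(m-1)\log\log n+O(1),\qquad G(n;q,q)=\frac\lambda n+o\Big(\frac1n\Big).$$

Here $-\lambda$ is the largest pole of $\int K_q(w)^z\varphi(w)dw$, $m$ is its order, and $K_q(w)$ is the $q$-average of the Kullback divergence from $r(\cdot|x)$ to $p(\cdot|x,w)$. Under covariate shift, Yamazaki et al. (2007, Theorem 2) obtained

$$G(n;q_0,q_1)\le M\,G(n;q_0,q_0),\qquad M=\sup dq_1/dq_0 .\tag{1}$$

In a regular model with Fisher information $I(q)$, the limit of $nG(n;q_0,q_1)$ is $\frac12\mathrm{tr}\,[I(q_1)I(q_0)^{-1}]$. The Kiefer–Wolfowitz theorem says that three properties of a design $q_0$ with invertible $I(q_0)$ are equivalent: it minimizes the maximum of this limit over $q_1$; that maximum equals $d/2$; and it maximizes $\log\det I$.

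## 3. Analysis of the worst-case Bayesian generalization error

We now extend this theorem to singular models.

### 3.1. Notations

Let $\mathcal X$ be a compact metric space. Let $p_\theta(y)=\exp(\theta\cdot y-A(\theta))$ be a minimal exponential family with respect to a base measure $dy$, with open natural parameter space $\Theta\subset\mathbb R^N$. The learning machine is $p(y|x,w)=p_{f(x,w)}(y)$. Write $\mathcal B=C(\mathcal X;\mathbb R^N)$, with supremum norm $\|\cdot\|$. We assume the following.

**(A1)** The parameter set $W$ is compact and is defined by finitely many analytic inequalities $\pi_j\ge0$ in an open set $U\subset\mathbb R^d$. The prior density on $W$ is the restriction of a positive smooth function.

**(A2)** The map $w\mapsto f(\cdot,w)$ from $U$ to $\mathcal B$ is real analytic, and is nonconstant on each component of $U$.

**(A3)** $r(y|x)=p(y|x,w^*)$ for some $w^*$ in the support $W_0$ of the prior.

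**(A4)** Training and test distributions belong to a convex, weakly compact set $\mathcal Q$ of designs, which contains a design $\mu$ with support $\mathcal X$.

These conditions cover networks of any architecture with analytic activations and Gaussian, softmax or Poisson outputs. They also cover analytic mixtures and hidden Markov models with finitely many outcomes, all of positive probability. The set $\mathcal Q$ may consist of all designs, of the mixtures of several data sources, or of a Wasserstein ball.

Put $u_w=f(\cdot,w)-f(\cdot,w^*)$ and $J(x)=\nabla^2A(f(x,w^*))$, and define

$$(v,v')_q=\int v(x)^\top J(x)v'(x)\,q(dx),\qquad \|v\|_q^2=(v,v)_q,\qquad \kappa(q)=\inf_{w\in W_0,\ u_w\ne0}\frac{\|u_w\|_q^2}{\|u_w\|^2}.$$

We call $q$ *identifying* if $\kappa(q)>0$. This replaces invertibility of the information matrix. It concerns the function $f$ only, and the parameter may remain unidentifiable. Every design with support $\mathcal X$ is identifying (Lemma 2). All identifying designs have $K_q(w)\asymp\|u_w\|^2$, so they share one pair $(\lambda,m)$. From now on $(\lambda,m)$ denotes this pair.

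### 3.2. The cost of a shift as a derivative

For two designs $q_0,q_1$, write $q_t=(1-t)q_0+tq_1$.

**Lemma 1** *The function $F(n+1;\cdot)$ is weakly continuous, and*

$$\frac{d}{dt}F(n+1;q_t)=(n+1)\,[G(n;q_t,q_1)-G(n;q_t,q_0)].\tag{2}$$

To pass to the limit, let $b_n=n^{-\lambda}(\log n)^{m-1}$, and let $\nu_n$ be the prior law of $\sqrt n\,u_w$ divided by $b_n$. Lemma 2 shows that $\nu_n$ converges to a measure $\nu$ on $\mathcal B$ that does not depend on the design. Let $\xi$ be a measurable centered Gaussian process on $\mathcal B$ with covariance $(v,v')_{q_0}$, and put $L(v)=\exp(\xi(v)-\frac12\|v\|_{q_0}^2)$. Define

$$c_0(q_0)=-E\log\int L\,d\nu,\qquad S(q_0,q_1)=\frac12E\left\|\frac{\int vL(v)\,\nu(dv)}{\int L\,d\nu}\right\|_{q_1}^2 .$$

**Proposition 1** *Assume* (A1)–(A4). *For identifying $q_0$ these quantities are finite. Uniformly over all $q_1$ and all $q_0$ with $\kappa(q_0)\ge(\log\log n)^{-1/4}$,*

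$$F(n;q_0)=-\log b_n+c_0(q_0)+o(1),\qquad nG(n;q_0,q_1)=S(q_0,q_1)+o(1).$$

*Moreover, every identifying $q_0$ satisfies*

$$S(q_0,q_0)=\lambda,\qquad S(q_0,q_1)=\lambda+\frac{d}{dt}c_0(q_t)\Big|_{t=0+}.\tag{3}$$

Appendices A–C contain the proofs. In the notation of Yamazaki et al. (2007), Eq. (3) says that the undetermined coefficient $d_1-d_0$ is a directional derivative of the constant term $c_0$.

### 3.3. The minimax training distribution

The first theorem gives a training distribution for which no shift increases the error.

**Theorem 1** *Assume* (A1)–(A4), *and let $q_n^*$ be any maximizer of $F(n+1;\cdot)$ over $\mathcal Q$. Then*

$$\max_{q_1\in\mathcal Q}G(n;q_n^*,q_1)=G(n;q_n^*,q_n^*)=\frac{\lambda}{n}+o\Big(\frac1n\Big).$$

The first equality holds for every $n$. It is Eq. (1) with $M$ replaced by $1$, even for test distributions singular with respect to $q_n^*$. No nondegeneracy of $q_n^*$ is assumed.

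The second theorem shows that $\lambda$ is the minimax value and characterizes the designs that attain it.

**Theorem 2** *Assume* (A1)–(A4), *and let $\mathcal Q_+$ be the set of identifying members of $\mathcal Q$. Then*

$$\inf_{q_0\in\mathcal Q_+}\ \max_{q_1\in\mathcal Q}\ \lim_{n\to\infty}nG(n;q_0,q_1)=\lambda .\tag{4}$$

*For $q_0\in\mathcal Q_+$ the following are equivalent.*

1. *$q_0$ attains the infimum.*
2. *$S(q_0,q_1)\le\lambda$ for all $q_1\in\mathcal Q$.*
3. *$q_0$ is stationary for $c_0$, that is, $\frac{d}{dt}c_0(q_t)|_{t=0+}\le0$ for all $q_1\in\mathcal Q$.*

Both theorems are proved in Appendix D.

### 3.4. Discussion of the theorems

The value (4) does not grow with the size of $\mathcal Q$. For $K$ data sources with disjoint supports, the best worst-source bound obtainable from Eq. (1) is $K\lambda/n$. Theorem 1 gives $\lambda/n$ for every $K$.

**Example 1** In a regular model, $\nu$ is a multiple of Lebesgue measure on the tangent space. Gaussian integration gives $c_0(q)=\frac12\log\det I(q)+\text{const}$ and $\lambda=d/2$. This function is concave, so its stationary points are its maximizers. Theorem 2 is then the Kiefer–Wolfowitz theorem.

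In singular models, "stationary" cannot be replaced by "maximal". The next two examples have $\mathcal X=\{1,2\}$, standard Gaussian noise, a uniform prior and true function zero, and $\mathcal Q$ contains all designs.

**Example 2** Let $f(\cdot,w)=(w,w)$ on $[-1,1]$ and $f(\cdot,w)=(w-3,3-w)$ on $[2,4]$. Then $\nu$ is uniform on the two diagonals, and every design $q=(t,1-t)$ is identifying. With independent standard normal $g_1,g_2$, Gaussian integration gives

$$c_0(q)=\text{const}-E\log\cosh\big(\sqrt{t(1-t)}\,g_1g_2\big).$$

The minimax designs are exactly $t=0,\frac12,1$. They do not form a convex set, and the middle one *minimizes* $c_0$.

The restriction to identifying designs in the lower bound is also necessary.

**Example 3** Let $f(\cdot,w)=(w^4,w^3)$ on $[-1,1]$, so that $\lambda=1/6$. Train only at input $1$, where the error is then asymptotic to $1/(8n)$. The posterior is even in $w$. Writing $\langle\cdot\rangle$ for the posterior mean, the ratio of predictive to true density at input $2$ is

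$$\langle e^{-w^6/2}\cosh(yw^3)\rangle=1+O(\langle w^6\rangle e^{|y|}).$$

The error there is $O(E\langle w^{12}\rangle)$, which is $O(n^{-3/2})$ by Eq. (13) below applied to the input space $\{1\}$. Symmetry thus lets this non-identifying design beat $\lambda/n$.

### 3.5. Deep linear networks

Let $\mathcal X$ be the unit sphere of $\mathbb R^D$, and let $\mathcal Q$ contain all designs. Take $f(x,w)=w_l\cdots w_1x\in\mathbb R^N$ with $l\ge2$ weight matrices and standard Gaussian noise. Let the prior be uniform on a centered Euclidean ball, so large that enlarging it leaves $(\lambda,m)$ unchanged. All large balls qualify, because a polynomial has a resolution with finitely many divisors.

Suppose the true matrix $\Gamma$ has rank $H$, with $0<H<D$. Let $P$ be the orthogonal projection onto its row space, and put $P^\perp=I-P$.

**Corollary 1** *Let $q$ have second moment matrix $\alpha P/H+(1-\alpha)P^\perp/(D-H)$, where $0<\alpha<1$. Then*

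$$S(q,\delta_x)=\frac{HN}{2\alpha}|Px|^2+\frac{2\lambda-HN}{2(1-\alpha)}|P^\perp x|^2 .$$

*The number $HN/(2\lambda)$ lies in $(0,1)$, and $q$ is minimax exactly when $\alpha=HN/(2\lambda)$.*

See Appendix F for the proof. The value of $\lambda$ is known explicitly (Aoyagi & Watanabe, 2005; Aoyagi, 2024), and for fixed hidden widths it is $O(N+D)$. Isotropic inputs have $\alpha=H/D$, and hence error $ND/(2n)$ on the row space. In the worst case they lose the entire advantage of the network over unrestricted linear regression. The minimax design keeps all of it.

## 4. Design without knowledge of the true distribution

The design in Theorem 1 depends on $w^*$. Substituting an estimate $\hat w$ into the limit formulas is not justified, because $\lambda$ and $\nu$ are discontinuous in $w^*$. At a sample size too small to distinguish $\hat w$ from $w^*$, however, a learner simulated under $\hat w$ behaves as it would under $w^*$.

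### 4.1. Definition

Given a budget of $n\ge16$ labels, put

$$n_0=\lceil n^{1/2}\rceil,\qquad k=\lceil n^{1/11}\rceil,\qquad \varepsilon=\tfrac12(\log\log n)^{-1/5}.$$

Fix a $1/n$-net of $W_0$ with $O(n^d)$ points, and a rule for breaking ties.

1. Draw $n_0$ inputs from $\mu$ and observe their labels. Let $\hat w$ maximize the likelihood over the net. Write $\hat G(q,q_1)$ for $G(k;q,q_1)$ computed with $\hat w$ as the truth.
2. Start from $\rho=\mu$ and repeat the following. Put $q=(1-\varepsilon)\rho+\varepsilon\mu$, and find $q_1\in\mathcal Q$ maximizing $\hat G(q,\cdot)$. If $\hat G(q,q_1)\le\hat G(q,\rho)+\varepsilon/k$, stop and set $\hat q=q$. Otherwise replace $\rho$ by $\rho+k^{-4}(q_1-\rho)$.
3. Draw $n-n_0$ inputs from $\hat q$, observe their labels, and output the Bayesian predictive distribution based on them.

Step 2 uses no labels. We take its integrals and maxima to be evaluated exactly.

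### 4.2. Generalization error of the procedure

**Theorem 3** *Assume* (A1)–(A4). *For large $n$, Step 2 stops after $O(\sqrt n)$ iterations. For every $w^*\in W_0$,*

$$E\Big[\max_{q_1\in\mathcal Q}G(n-n_0;\hat q,q_1)\Big]=\frac{\lambda(w^*)}{n}+o\Big(\frac1n\Big),$$

*where the outer expectation is over the sample of Step 1.*

Appendix E contains the proof. One procedure therefore attains the minimax value at all true parameters, regular or singular, even when the test distribution is chosen after $\hat q$ is seen. It performs no resolution of singularities and no model selection. Nor does it need a global maximum of a nonconcave function, since approximate stationarity suffices.

### 4.3. Related works

White (1973) extended the equivalence theorem to regular nonlinear models, and Whittle (1973) to general concave criteria. Maximizing the prior average of $F$ is the design criterion of Lindley (1956), whereas we work at a fixed truth. The use of a first order condition to equalize risks comes from this literature. Step 2 is the vertex direction method of Wynn (1970) and Fedorov (1972), and its stopping argument is the usual one for nonconvex Frank–Wolfe iterations (Lacoste-Julien, 2016). Simulating at a smaller sample size is the idea of the $m$ out of $n$ bootstrap (Bickel et al., 1997).

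The sharp results of Chaudhuri et al. (2015) on two-stage active learning, and of Ge et al. (2023) on covariate shift, assume an invertible Fisher information. Fukumizu (2000) identified its degeneracy as an obstacle to active learning in multilayer perceptrons, and avoided it by removing hidden units. Lin et al. (2019) treat designs for a different kind of non-regularity, in which the Fisher information does not exist. Training distributions for networks are optimized numerically by Xie et al. (2023) and Guerra et al. (2025).

For singular models under shift, Iba and Yano (2021) give an information criterion for weighted inference. Nakamura and Matsugu (2026) derive asymptotics of posterior loss covariances under additional convergence assumptions. We know of no earlier equivalence theorem or minimax value for such models.

Our limit posterior is Watanabe's (2009) renormalized posterior, written in function space. The case of Proposition 1 with a fixed design $q_1=q_0$ belongs to his theory. The estimates in Appendix B use fractional moments over small cells, as in Walker (2004), and Lindeberg's replacement method, as in Chatterjee (2006).

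## 5. Conclusions

The learning coefficient is also the value of a game between a learner who chooses an identifying training distribution and an opponent who chooses the test distribution. The learner attains this value by maximizing the stochastic complexity, and can attain it from data alone.

The results assume a realizable truth. They are asymptotic at each fixed $w^*$, and the proofs give no practical rate for the $o(1/n)$ terms. It remains open whether fully sequential designs can go below $\lambda/n$ at singular parameters.

## A. Proof of Lemma 1

In the appendices, $C$ and $\gamma$ denote large and small positive constants that may change between lines. They depend only on the model, the prior, $w^*$ and $\mu$. We take $n$ larger than such a constant.

The convex hull $\Theta_0$ of $f(\mathcal X\times W)$ is a compact subset of $\Theta$. On a neighborhood of it, $A$ has bounded derivatives, $\nabla^2A\succeq\gamma I$, and $\int e^{\gamma|y|}p_\theta(y)dy\le C$. Also $|\log(p_\theta/p_{\theta'})|\le C|\theta-\theta'|(1+|y|)$ there. If the prediction is formed with any average $\langle\cdot\rangle$ over $W$, Jensen's inequality gives

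$$0\le\ell(x)\le C\langle|u_w(x)|^2\rangle\le C.\tag{5}$$

Let $\Phi_n(x_1,\dots,x_n)$ be the average stochastic complexity conditional on the inputs. It is symmetric, and it is continuous by dominated convergence. Hence $F(n;q)=\int\Phi_n\,dq^{\otimes n}$ is weakly continuous. Bayes' rule gives

$$\Phi_{n+1}(x^n,x)-\Phi_n(x^n)=E[\ell(x)\mid X^n=x^n].\tag{6}$$

By symmetry, the derivative in Eq. (2) is $(n+1)\iint\Phi_{n+1}\,dq_t^{\otimes n}\,d(q_1-q_0)$. Substitute Eq. (6). The term $\Phi_n$ integrates to zero against $q_1-q_0$, which proves the lemma. ∎

## B. Auxiliary lemmas

Let $B_R$ be the closed ball of radius $R$ in $\mathcal B$. Let $\mathcal C$ be the closure of $\{tu_w:t\ge0,\ w\in W_0\}$. On $\mathcal C$ we have $\|v\|_q^2\ge\kappa(q)\|v\|^2$.

### B.1. The rescaled prior

**Lemma 2** *There is a measure $\nu=\nu_\infty$ on $\mathcal C$, with $\nu(t\mathcal D)=t^{2\lambda}\nu(\mathcal D)$ for Borel $\mathcal D$ and $t>0$, such that the following hold for $R\ge1$.*

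(a) *Every design with support $\mathcal X$ is identifying.*

(b) *$\mathcal C\cap B_R$ splits into at most $CR^C$ Borel cells of diameter at most $1$.*

(c) *$\nu_n(B_R)\le CR^C$ and $\nu_n(B_1)\ge\gamma$, also for $n=\infty$.*

(d) *If $\phi$ is $1$-Lipschitz, bounded by $1$ and zero outside $B_R$, then $|\int\phi\,d(\nu_n-\nu)|\le CR^C/\log n$.*

*Proof.* We use simultaneous resolution of singularities (Hironaka, 1964; Bierstone & Milman, 1997). It applies to finitely many analytic functions near a compact set, none identically zero on a component. It gives a proper analytic map $g$ from a manifold onto a neighborhood of the set, which is an isomorphism off the zeros of their product. Every point of the manifold is the center of a chart in which each function, and the Jacobian of $g$, is a monomial times a nonvanishing analytic function.

Apply this on each component to $\|u_w\|_\mu^2$ and the nonzero $\pi_j$. In a chart, $\|u_{g(s)}\|_\mu\asymp|s^k|$ for a multi-index $k$. The Taylor coefficients of $u_{g(s)}$ at monomials not divisible by $s^k$ therefore vanish in $L^2(\mu)$. They are continuous on $\mathcal X$, so they vanish in $\mathcal B$. Thus $u_{g(s)}=s^ka(s)$, where $a$ is analytic with values in $\mathcal B\setminus\{0\}$.

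Each $\pi_j\circ g$ has constant sign on each open orthant of a chart. Cover $g^{-1}(W)$ by finitely many charts, take a partition of unity whose members are positive at their centers, and retain the orthants lying in $g^{-1}(W)$. After rescaling and absorbing signs into $a$,

$$\int\phi(u_w)\varphi(w)dw=\sum_{\text{cubes}}\int_{[0,1]^d}\phi(s^ka(s))\,s^h\omega(s)\,ds,\tag{7}$$

where $\omega\ge0$ is smooth and $\omega(0)>0$.

The images of the open cubes are dense in $W_0$. So $\mathcal C$ consists of the vectors $ta(s)$ with $t\ge0$, and the vectors $a(s)$ form a compact set not containing $0$. For $q$ of full support, $\|a(s)\|_q/\|a(s)\|$ has a positive minimum, which proves (a). The Lipschitz parametrization by $(t,s)$ proves (b).

The *type* $(\lambda',m')$ of $(k,h)$ consists of $\lambda'=\min_j(h_j+1)/(2k_j)$ and the number $m'$ of indices attaining the minimum. By Eq. (7), $\lambda$ is the least $\lambda'$, and $m$ is the largest $m'$ among cubes with $\lambda'=\lambda$. By (A3), $\lambda<\infty$.

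Suppose $k\neq0$. Write $s=(s',s'')$, where $s'$ collects the minimizing coordinates. The substitution $s_j=e^{-z_j/k_j}$ shows that $\tau=s'^{k'}$ has density $\beta\tau^{2\lambda'-1}(\log\frac1\tau)^{m'-1}$ under $s'^{h'}ds'$, for a constant $\beta>0$. Under $s^hds$, the pair $(t,s'')$ with $t=\sqrt n\,s^k$ therefore has density

$$\beta\,n^{-\lambda'}(\log n)^{m'-1}\,t^{2\lambda'-1}\,s''^{\,h''-2\lambda'k''}\Big(\frac12+\frac{\log(s''^{k''}/t)}{\log n}\Big)_+^{m'-1},\tag{8}$$

where $(z)_+^0=1\{z>0\}$. All exponents of $s''$ exceed $-1$, so the logarithms are integrable.

It follows that the mass of $\{t\le CR\}$ is at most $CR^Cb_n$ for type $(\lambda,m)$, and at most $CR^Cb_n/\log n$ for the other types. The latter bound also holds if $k=0$, since the set is then empty unless $CR\ge\sqrt n$. This proves the upper bound in (c). It also shows that only cubes of type $(\lambda,m)$ matter in (d).

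In such a cube, replace $a(s),\omega(s)$ by $a(0,s''),\omega(0,s'')$. The integrand changes by at most $CR\,1\{t\le CR\}\sum_js'_j$. Multiplying $s^h$ by $s_j'$ lowers $m'$ or raises $\lambda'$, so the total change is at most $CR^Cb_n/\log n$. Next apply

$$|(\tfrac12+z)_+^{m-1}-2^{1-m}|\le C(|z|+|z|^m)$$

to Eq. (8). This proves (d), with $\nu$ the sum over these cubes of the images of

$$2^{1-m}\beta\,\omega(0,s'')\,t^{2\lambda-1}s''^{\,h''-2\lambda k''}\,dt\,ds''$$

under $(t,s'')\mapsto ta(0,s'')$. This measure is nonzero, homogeneous and finite on balls. The lower bound in (c) now follows from (d). ∎

### B.2. The predictive loss

**Lemma 3** *For any average $\langle\cdot\rangle$ over $W$, with $u=u_w(x)$,*

$$\big|\ell(x)-\tfrac12\langle u\rangle^\top J(x)\langle u\rangle\big|\le C\langle|u|^3\rangle .$$

*Proof.* Both terms on the left are bounded, so we may assume $\langle|u|^3\rangle\le\delta^3$ for a small constant $\delta$. Put $\theta=f(x,w^*)$, $\zeta=\log(p_{\theta+u}/p_\theta)$ and $\psi(t)=\log\langle e^{t\zeta}\rangle$. Then $\ell(x)=-E_\theta\psi(1)$. For $0\le t\le1$, Jensen's inequality gives

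$$|\psi'''(t)|\le8\frac{\langle|\zeta|^3e^{t\zeta}\rangle}{\langle e^{t\zeta}\rangle}\le C\langle|u|^3e^{t\zeta}\rangle(1+|y|)^3e^{C\delta(1+|y|)} .$$

Convexity of $A$ gives $p_\theta e^{t\zeta}\le p_{\theta+tu}$. Hence $E_\theta|\psi'''(t)|\le C\langle|u|^3\rangle$ when $\delta$ is small, and

$$\ell(x)=-E_\theta\langle\zeta\rangle-\tfrac12E_\theta[\langle\zeta^2\rangle-\langle\zeta\rangle^2]+O(\langle|u|^3\rangle).$$

Now substitute $E_\theta\zeta=-\frac12u^\top Ju+O(|u|^3)$ and $E_\theta\zeta\zeta'=u^\top Ju'+O(|u|^2|u'|^2)$. ∎

### B.3. Concentration

We work in the variable $v=\sqrt n\,u_w$. Let $L(v)$ be the likelihood ratio against $r$ of $j$ samples from a design $q$, where $j=n$ unless stated otherwise. For $n=\infty$, $L$ is the Gaussian likelihood of Section 3.2.

Write $Z(\mathcal D)=\int_{\mathcal D}L\,d\nu_n$ and $Z=Z(\mathcal B)$. Let $\langle\cdot\rangle$ be the posterior average, and put $\bar v=\langle v\rangle$. Let $\chi_R(v)=\min\{1,(2-\|v\|/R)_+\}$. Define $Z_R$, $\langle\cdot\rangle_R$ and $\bar v_R$ by replacing $\nu_n$ with $\chi_R\nu_n$. Then

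$$\bar v-\bar v_R=\langle(1-\chi_R)v\rangle-\langle1-\chi_R\rangle\bar v_R.\tag{9}$$

Lemma 3 gives

$$\big|nG(n;q,q_1)-\tfrac12E\|\bar v\|_{q_1}^2\big|\le Cn^{-1/2}E\big\langle\|v\|\,\|v\|_{q_1}^2\big\rangle.\tag{10}$$

**Lemma 4** *Let $q$ be any design and $R\ge2$. Suppose $n/2\le j\le n+1$, or $n=\infty$. Then $EZ(B_1)^{-4}\le C$, and for a constant $C_1$,*

$$E\big\langle\|v\|_q^2\,1\{\|v\|\le2R,\ \|v\|_q^2\ge C_1\log R\}\big\rangle\le C/R.\tag{11}$$

*The same bound holds for $\langle\cdot\rangle_R$, and in particular*

$$E\langle\|v\|_q^2\rangle_R\le C\log R.\tag{12}$$

*If $\kappa(q)\ge\min\{1,\kappa(\mu)\}/R$, then also*

$$E\log(Z/Z_R)+E\big\langle\|v\|^31\{\|v\|>R\}\big\rangle\le Ce^{-\gamma R}.\tag{13}$$

*Proof.* For $v,v_0$ in the support of $\nu_n$, we claim

$$EL(v_0)^{1/2}\le e^{-\gamma\|v_0\|_q^2},\qquad E\frac{L(v)}{L(v_0)}\le e^{C\|v_0\|_q}\ \text{ if }\|v-v_0\|\le1,\qquad EL(v)^{-4}\le C\ \text{ if }\|v\|\le1.$$

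For $n=\infty$ the three expectations equal $e^{-\|v_0\|_q^2/8}$, $e^{-(v_0,v-v_0)_q}$ and $e^{10\|v\|_q^2}$.

For finite $n$, condition on one input $x$, and put $\theta=f(x,w^*)$, $u=v(x)/\sqrt n$ and $u_0=v_0(x)/\sqrt n$. The logarithms of the three one-sample expectations are

$$A(\theta+u_0/2)-\tfrac12A(\theta)-\tfrac12A(\theta+u_0)\le-\gamma|u_0|^2,$$
$$A(\theta+u-u_0)-A(\theta)-A(\theta+u)+A(\theta+u_0)\le C|u-u_0||u_0|,$$
$$A(\theta-4u)+4A(\theta+u)-5A(\theta)\le C|u|^2.$$

The right sides are bounded. Exponentiating, averaging over $x$ and taking the $j$-th power proves the claim.

The third estimate, Jensen's inequality and Lemma 2(c) give $EZ(B_1)^{-4}\le C$.

Let $\mathcal D\subset\{\|v\|\le2R,\ \|v\|_q^2\ge\tau\}$. Split its intersection with the support of $\nu_n$ into the cells of Lemma 2(b). For a cell $\mathcal D'$ and a point $v_0\in\mathcal D'$, Hölder's inequality gives

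$$E\Big[\frac{Z(\mathcal D')}{Z(B_1)}\Big]^{1/4}\le\big[EL(v_0)^{1/2}\big]^{1/2}\Big[\int_{\mathcal D'}E\frac{L(v)}{L(v_0)}\,\nu_n(dv)\Big]^{1/4}\big[EZ(B_1)^{-4}\big]^{1/4}.$$

The quadratic exponent absorbs the linear one. Summing over cells yields

$$E\big[(Z(\mathcal D)/Z(B_1))^{1/4}\big]\le CR^Ce^{-\gamma\tau}.\tag{14}$$

Under either posterior, the mass of $\mathcal D$ is at most $\min\{1,Z(\mathcal D)/Z(B_1)\}$. Its mean therefore obeys the same bound. Taking $\tau=C_1\log R$ proves Eqs. (11) and (12).

For Eq. (13), apply Eq. (14) to the shells $2^iR<\|v\|\le2^{i+1}R$, $i\ge0$. On the $i$-th shell $\|v\|_q^2\ge\gamma2^iR$. Sum over $i$, using $\log(1+\sum_i z_i)\le4\sum_iz_i^{1/4}$ for the first term. ∎

### B.4. Replacement of samples

Write $E_{n,q}$ for expectation in the model with index $n$ and design $q$.

**Lemma 5** *Let $2\le R\le n^{1/4}$, and let $\Psi$ be either $\log Z_R$ or $\|\bar v_R\|_{q_1}^2/R^2$. For all designs $q,q_1$, and $q'=(1-\varepsilon)q+\varepsilon\mu$ with $0\le\varepsilon\le1$,*

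$$|E_{n,q}\Psi-E_{\infty,q}\Psi|\le Ce^{CR^2}(\log n)^{-1/2},\tag{15}$$
$$|E_{n,q}\Psi-E_{n,q'}\Psi|\le C(\varepsilon R^2+R^3n^{-1/2}).\tag{16}$$

*Proof.* The log likelihood is a sum of $n$ independent copies of a random function $\zeta$ with $|\zeta(v)|\le CRn^{-1/2}(1+|Y|)$. For $v,v'$ in the support of $\chi_R\nu_n$, and with $\eta=R^3n^{-3/2}$,

$$E\zeta(v)=-\frac{\|v\|_q^2}{2n}+O(\eta),\qquad E\zeta(v)\zeta(v')=\frac{(v,v')_q}{n}+O(\eta),\qquad E|\zeta(v)|^3e^{|\zeta(v)|+|\zeta(v')|}\le C\eta.$$

The Gaussian function $n^{-1/2}\xi(v)-\|v\|_q^2/(2n)$ satisfies the same three relations.

Regard $\Psi$ as a functional of the log likelihood. Let $\Lambda$ be the sum of all summands except $\zeta$, and put $\psi(t)=\Psi(\Lambda+t\zeta)$. For $i=1,2,3$, the derivative $\psi^{(i)}(t)$ is a sum of boundedly many averages over independent draws from the truncated posterior of $\Lambda+t\zeta$. Each integrand is a bounded function of the draws times a product of $i$ values of $\zeta$.

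Thus $E\psi'(0)$ and $E\psi''(0)$ are linear in the first two moment functions of $\zeta$, and are bounded by $C$ times their supremum norms. For $0\le t\le1$, the inequalities of Hölder and Jensen give

$$|\psi'''(t)|\le C\langle|\zeta|^3e^{|\zeta|}\rangle_R\,\langle e^{|\zeta|}\rangle_R,$$

with both averages taken under $\Lambda$. Since $\Lambda$ is independent of $\zeta$, we get $E|\psi'''(t)|\le C\eta$.

Replacing one $q$-sample by a $q'$-sample therefore changes $E\Psi$ by at most $C(\varepsilon R^2/n+\eta)$. Summing over the samples proves Eq. (16). In the same way, replacing all summands by Gaussian ones changes $E\Psi$ by at most $CR^3n^{-1/2}$.

It remains to replace $\nu_n$ by $\nu$ when $L$ is the Gaussian likelihood. Let $\phi$ be $\chi_R$ or a coordinate of $\chi_R(v)v(x)$. By Lemma 2(c) and (d),

$$E\Big(\int\phi L\,d(\nu_n-\nu)\Big)^2=\iint\phi(v)\phi(v')e^{(v,v')_q}\,d(\nu_n-\nu)^{\otimes2}\le\frac{Ce^{CR^2}}{\log n}.$$

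Let primes refer to $\nu$, and put $V=Z_R\bar v_R(x)$. Then

$$|\log Z_R-\log Z_R'|\le|Z_R-Z_R'|\Big(\frac1{Z_R}+\frac1{Z_R'}\Big),\qquad|\bar v_R(x)-\bar v_R'(x)|\le\frac{|V-V'|+2R|Z_R-Z_R'|}{Z_R}.$$

The Cauchy–Schwarz inequality, the negative moments in Lemma 4 and the bound $\|\bar v_R\|\le2R$ now give Eq. (15). ∎

## C. Proof of Proposition 1

Finiteness follows from Lemma 4 with $n=\infty$ and $R$ large, together with $EZ_R\le\nu(B_{2R})$.

Take $R=(\log\log n)^{1/4}$. By Eqs. (9) and (13), truncation changes $E\log Z$ and $E\|\bar v\|_{q_1}^2$ by $o(1)$, both at $n$ and at $\infty$. Eq. (13) also bounds the right side of Eq. (10) by $CR^3n^{-1/2}$. Since $e^{CR^2}=(\log n)^{o(1)}$, Eq. (15) shows that the truncated quantities at $n$ and at $\infty$ differ by $o(1)$. All these bounds are uniform in the stated range. As $F(n;q_0)=-\log b_n-E\log Z$, both expansions follow.

For a fixed identifying $q_0$,

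$$F(n;q_0)=\sum_{j<n}G(j;q_0,q_0)=(S(q_0,q_0)+o(1))\log n .$$

Comparison with the first expansion gives $S(q_0,q_0)=\lambda$.

For $t\le1/2$ we have $\kappa(q_t)\ge\kappa(q_0)/2$. Integrating Eq. (2) and passing to the uniform limit gives

$$c_0(q_t)-c_0(q_0)=\int_0^t[S(q_s,q_1)-S(q_s,q_0)]\,ds .$$

The integrand is a uniform limit of polynomials in $s$, so it is continuous. This proves Eq. (3). ∎

## D. Proof of Theorems 1 and 2

The first equality of Theorem 1 follows from Eq. (2), because the derivative at a maximizer is nonpositive. For the second, Proposition 1 cannot be used directly, since we have no lower bound on $\kappa(q_n^*)$. We show that maximality itself forces the posterior to concentrate.

For $R\ge8$ put $q^R=(1-1/R)q+\mu/R$. Keep the scale $\sqrt n$ fixed. Write $F_R(j;q)=-E\log Z_R$ and $F_\infty(j;q)=-E\log Z$ for $j$ samples, and omit $j$ when it is $n+1$. Then $F_R\ge F_\infty$, and $q_n^*$ maximizes $F_\infty$ over $\mathcal Q$.

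**Step 1: mixing in $\mu$ costs little.** We claim that for every design $q$ and every $R\ge8$,

$$F_\infty(q^R)\ge F_R(q)-C\frac{\log R}{R}.\tag{17}$$

Apply Eqs. (5) and (6) to the truncated prior. Adding an independent sample from any design increases $-E\log Z_R$ by an amount in $[0,C]$. If all samples come from $q$ and $n/2\le j\le n$, Eq. (12) improves this to

$$F_R(j+1;q)-F_R(j;q)\le\frac{C\log R}{n}.$$

Among $n+1$ samples from $q^R$, the number $K$ drawn from $\mu$ is binomial with mean $(n+1)/R$. Discarding these samples gives

$$F_R(q^R)\ge EF_R(n+1-K;q)\ge F_R(q)-\frac{C\log R}{n}EK-C(n+1)\Pr(K>n/2).$$

For $R\ge8$, the last term is at most $C(n+1)2^{n+1}R^{-n/2}\le C/R$. Finally $\kappa(q^R)\ge\kappa(\mu)/R$, so Eq. (13) gives $F_\infty(q^R)\ge F_R(q^R)-Ce^{-\gamma R}$. This proves Eq. (17).

**Step 2: the posterior concentrates.** Fix $T\ge8$ and put $q_n'=(q_n^*)^T$. In Steps 2 and 3, $q$ is either $q_n^*$ or $q_n'$, and the constants do not depend on $T$.

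Since $q^R\in\mathcal Q$, Eq. (17) gives, with $n+1$ samples,

$$E\log(Z/Z_R)=F_R(q)-F_\infty(q)\le[F_\infty(q_n^*)-F_\infty(q)]+C\frac{\log R}{R}.$$

The bracket is zero for $q_n^*$. For $q_n'$ it is at most $C(\log T)/T$, by Eq. (17) at radius $T$, and this is at most $C(\log R)/R$ when $R\le T$. When $R\ge T$, Eq. (13) applies to $q_n'$ directly. In all cases $E\log(Z/Z_R)\le C(\log R)/R$.

Now $\langle1-\chi_R\rangle=1-Z_R/Z\le\log(Z/Z_R)$. The last sample multiplies the posterior density by at least $e^{-C(1+|Y_{n+1}|)}$. This factor is independent of the first $n$ samples and has mean at least $\gamma$. Hence, with $n$ samples,

$$E\langle1-\chi_R\rangle\le C\frac{\log R}{R}\qquad(R\ge8).\tag{18}$$

**Step 3: the tail does not affect the error.** Let $R\ge16$, and note that $1\{\|v\|>R\}\le1-\chi_{R/2}$. Split the shell $R<\|v\|\le2R$ according to whether $\|v\|_q^2<C_1\log R$, and apply Eqs. (18) and (11) to the two parts. Doing the same on each dyadic shell and summing gives

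$$E\big\langle\|v\|_q^21\{\|v\|>R\}\big\rangle\le C\frac{\log^2R}{R}.\tag{19}$$

The same splitting under $\langle\cdot\rangle_R$ gives

$$E\big[\langle1-\chi_R\rangle\langle\|v\|_q^2\rangle_R\big]\le C\frac{\log^2R}{R}.$$

By Eq. (9) it follows that $E\|\bar v-\bar v_R\|_q^2\le C(\log^2R)/R$. Also $E\|\bar v_R\|_q^2\le C\log R$ by Eq. (12).

Since $\|v\|\le C\sqrt n$, Eq. (19) bounds the right side of Eq. (10), for $q_1=q$, by $CR^3n^{-1/2}+C(\log^2R)/R$. Therefore

$$\Big|nG(n;q,q)-\tfrac12E_{n,q}\|\bar v_R\|_q^2\Big|\le C\frac{\log^2R}{\sqrt R}+\frac{CR^3}{\sqrt n}.\tag{20}$$

**Step 4: comparison of the two designs.** On $B_{2R}$, the squared seminorms of $q_n^*$ and $q_n'$ differ by at most $CR^2/T$. Together with Eq. (16), this shows that the truncated terms in Eq. (20) for the two designs differ by at most $CR^4/T+CR^5n^{-1/2}$.

Because $\kappa(q_n')\ge\kappa(\mu)/T$, Proposition 1 gives $nG(n;q_n',q_n')\to\lambda$. Hence

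$$\limsup_{n\to\infty}|nG(n;q_n^*,q_n^*)-\lambda|\le C\frac{\log^2R}{\sqrt R}+\frac{CR^4}{T}.$$

Letting $T\to\infty$ and then $R\to\infty$ proves Theorem 1. ∎

**Proof of Theorem 2.** Since $S(q_0,q_0)=\lambda$, the infimum in Eq. (4) is at least $\lambda$.

Fix $\varepsilon\in(0,1)$, and let $q^{(n)}$ maximize $F(n+1;\cdot)$ over $(1-\varepsilon)\mathcal Q+\varepsilon\mu$. For $q_1\in\mathcal Q$, nonnegativity of $G$ and Eq. (2) give

$$(1-\varepsilon)G(n;q^{(n)},q_1)\le G(n;q^{(n)},(1-\varepsilon)q_1+\varepsilon\mu)\le G(n;q^{(n)},q^{(n)}).$$

As $\kappa(q^{(n)})\ge\varepsilon\kappa(\mu)$, Proposition 1 yields $\max_{q_1}S(q^{(n)},q_1)\le\lambda/(1-\varepsilon)+o(1)$. Since $\varepsilon$ is arbitrary, Eq. (4) holds, and statements 1 and 2 are equivalent. Statements 2 and 3 are equivalent by Eq. (3). ∎

## E. Proof of Theorem 3

**Termination.** Let $\hat F(q)$ be $F(k+1;q)$ with truth $\hat w$. By Eqs. (5) and (6), it is the integral against $q^{\otimes(k+1)}$ of a function with values in $[0,Ck]$, where $C$ does not depend on $\hat w$. Its second derivative along any segment between designs is therefore at most $Ck^3$ in absolute value.

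If the iteration does not stop, Eq. (2) shows that the derivative of $\hat F$ in the direction $(1-\varepsilon)(q_1-\rho)$ is at least $\varepsilon/2$. The update then increases $\hat F$ by at least

$$\tfrac12\varepsilon k^{-4}-Ck^{-5}\ge\tfrac14\varepsilon k^{-4}.$$

There are thus at most $Ck^5/\varepsilon=O(\sqrt n)$ iterations. At termination,

$$\max_{q_1\in\mathcal Q}k\hat G(\hat q,q_1)\le\frac{k\hat G(\hat q,\hat q)}{1-\varepsilon}+\varepsilon.\tag{21}$$

**The pilot estimate.** Let $L_0(w)$ be the likelihood ratio of the pilot sample, and let $w'$ be a net point with $\|u_{w'}\|\le C/n$. The one-sample calculations of Lemma 4 give $EL_0(w)^{1/2}\le e^{-\gamma n_0\|u_w\|_\mu^2}$ and $EL_0(w')^{-1/2}\le C$. For a net point with $\|u_w\|>n^{-1/5}$, we use $\kappa(\mu)>0$ to obtain

$$\Pr(L_0(w)\ge L_0(w'))\le\big[EL_0(w)^{1/2}\;EL_0(w')^{-1/2}\big]^{1/2}\le Ce^{-\gamma n^{1/10}}.$$

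By a union bound, $\|u_{\hat w}\|\le n^{-1/5}$ outside an event of probability $o(1/n)$. That event contributes $o(1/n)$ to the error by Eq. (5). We work on its complement.

**The simulated learner.** By Pinsker's inequality, the laws of $k$ samples under $\hat w$ and $w^*$ are within $Ck\|u_{\hat w}\|$ in total variation. For any predictive density $\bar p$, the Kullback divergence from $p_\theta$ to $\bar p$ is bounded on $\Theta_0$. Its gradient $E_\theta[(y-\nabla A(\theta))\log(p_\theta/\bar p)]$ is also bounded, because $|\log(p_\theta/\bar p)|\le C(1+|y|)$. Hence

$$\sup_{q,q_1}k\,|\hat G(q,q_1)-G(k;q,q_1)|\le Ck^2n^{-1/5}\to0.\tag{22}$$

**Conclusion.** For large $n$ we have $\kappa(\hat q)\ge\varepsilon\kappa(\mu)\ge(\log\log k)^{-1/4}$. Proposition 1 therefore applies to all possible $\hat q$, uniformly, at both sample sizes $k$ and $n-n_0$.

At size $k$, together with Eqs. (21), (22) and $S(\hat q,\hat q)=\lambda$, it gives $\max_{q_1}S(\hat q,q_1)=\lambda+o(1)$. At size $n-n_0$ it then gives

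$$\max_{q_1\in\mathcal Q}(n-n_0)\,G(n-n_0;\hat q,q_1)=\lambda+o(1).$$

Since $n_0=o(n)$, the theorem follows. ∎

## F. Proof of Corollary 1

Identify $v$ with the matrix $V=\sqrt n\,(w_l\cdots w_1-\Gamma)$. We first show that $\nu$ is invariant under $V\mapsto V+\Delta\Gamma$ for every $N\times N$ matrix $\Delta$.

The substitution $w_l\mapsto(I+\Delta/\sqrt n)w_l$ has Jacobian tending to $1$ and sends $V$ to $V+\Delta\Gamma+\Delta V/\sqrt n$. It changes the ball $W$ only within a shell of width $O(n^{-1/2})$ around its boundary. It suffices to show that, for fixed $R$, the part of this shell with $\|V\|\le R$ has volume $o(b_n)$.

Consider the flow $(w_1,w_2)\mapsto(e^tw_1,e^{-t}w_2)$ for $0\le t\le1$. It preserves $V$ and distorts volume by bounded factors. On $4W\cap\{\|V\|\le R\}$, the norm of $w_1$ is bounded below, because $\Gamma\ne0$. So $|w|^2$ has second derivative at least $\gamma$ along each orbit starting there, and each such orbit spends time $O(n^{-1/4})$ in the shell. Every orbit meeting the shell starts in $4W$. By Fubini's theorem, the volume in question is at most

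$$O(n^{-1/4})\,\mathrm{vol}(4W\cap\{\|V\|\le R\})=O(n^{-1/4}b_n),$$

where we used that $4W$ has the same pair $(\lambda,m)$. This proves the invariance.

The same argument gives invariance under $V\mapsto V+\Gamma\Delta'$. Together these translations form a space of dimension $H(N+D-H)$. Packing translates of $B_1$ into $B_R$ and using homogeneity gives $2\lambda\ge H(N+D-H)>HN$.

The matrices $\Delta\Gamma$ are exactly those with $V=VP$. Hence $\nu$ is the product of Lebesgue measure in $VP$ and some measure in $VP^\perp$. In Frobenius norms,

$$\|V\|_q^2=\frac\alpha H|VP|^2+\frac{1-\alpha}{D-H}|VP^\perp|^2 .$$

Thus $q$ is identifying, and the limit posterior splits into two independent factors. In orthonormal coordinates on the row space, the posterior mean of $VP$ has independent centered Gaussian entries of variance $H/\alpha$. It contributes $HN|Px|^2/(2\alpha)$ to $S(q,\delta_x)$, and the cross term has mean zero.

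Both $\nu$ and $\|\cdot\|_q$ are invariant under orthogonal maps of the input that fix the row space pointwise. So the second factor contributes a multiple of $|P^\perp x|^2$, and $S(q,q)=\lambda$ determines the multiple. The two coefficients are both at most $\lambda$ exactly when $\alpha=HN/(2\lambda)$. Theorem 2 completes the proof. ∎
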